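\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{Two Regimes, One Inequality: A Short Analysis of RLVR Training Dynamics through Logit Conservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Li and Zou model reinforcement learning with verifiable rewards (RLVR) as a softmax gradient flow over reasoning patterns. Their main result has two parts: a strong base model converges to the best pattern in time $O(1/\epsilon)$, and a weaker one reaches this fast regime within an explicit time $T_0$. We prove both parts by one short argument. Since the sum of the logits is conserved, a suboptimal logit can gain only what the others lose, and a single integration bounds this loss. The probability of the best pattern therefore stays above an explicit constant, which gives a $1/t$ rate from the start of training. The proof is self-contained. It also applies to every initialization, an extension that Chen, Li and Zou anticipated, and replaces their super-exponential $T_0$ by a smaller bound that is only exponential.
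\end{abstract}

\section{Introduction}

Reinforcement learning can improve a language model by changing how often it uses reasoning patterns that it already has. Chen, Li and Zou \cite{chen} give experimental evidence for this view and study a model in which each pattern has a fixed success rate. Their main theoretical result, Theorems 5.3 and 5.4 of \cite{chen}, describes RLVR in two regimes. In Regime 1, only the best pattern is more accurate than the base model, and convergence takes time $O(1/\epsilon)$. In Regime 2, exactly two patterns are more accurate than the base model. Training then passes through an \emph{entanglement stage}, which ends by an explicit time $T_0$.

The proof in \cite{chen} follows the probabilities of the patterns. It solves a quadratic differential inequality for the best pattern in Regime 1, and another for the runner-up in Regime 2. It then proves that certain probability ratios decrease, and deduces a lower bound on the probability of the best pattern that decays with time. This bound is fed back into a further differential inequality for the ratios, whose solution is finally converted into a bound on the accuracy.

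We follow the logits $\theta_i$ instead. The gradient in coordinate $i$ carries a factor $e^{\theta_i}$, which cancels when one differentiates $e^{-\theta_i}$. All coordinates can then be bounded in terms of one common integral. The coordinate of the best pattern bounds this integral, and conservation of $\sum_i\theta_i$ bounds every suboptimal logit. The runner-up needs no separate treatment, and no probability ratios or time-dependent lower bounds appear.

This paper makes the following contributions:
\begin{itemize}[leftmargin=*]
\item We prove one inequality for the accuracy (Theorem~\ref{th:main}) and obtain both RLVR theorems of \cite{chen} from it by substitution. The complete proof is in Appendices~\ref{app:dyn}--\ref{app:regimes}.
\item We remove the assumption that at most two patterns beat the base model. We also show that the length of the entanglement stage is at most exponential in the inverse initial probability of the best pattern, and at most polynomial when the number of patterns is fixed.
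\end{itemize}

\section{Related Works}

\textbf{Convergence of Softmax Policy Gradient.}
The model of \cite{chen} is a multi-armed bandit trained with exact softmax policy gradients. In discrete time, Agarwal et al.\ \cite{agarwal} proved asymptotic convergence. Mei et al.\ \cite{mei} proved a rate $O(1/(c^2t))$, where $c$ is the infimum over training of the probability of the best arm. Walton \cite{walton} gave the continuous-time argument. The last step in our proof of Theorem~\ref{th:main}, from a bound on $c$ to a rate, is due to \cite{mei,walton}. For a general initialization, \cite{mei} deduces $c>0$ from asymptotic convergence, which gives no explicit time such as $T_0$. Lower bounds for poor initializations appear in \cite{gravity,shang,wang}.

\textbf{Arguments Based on Logit Conservation.}
Conservation of the sum of the logits is well known. Lattimore \cite[Lemmas 1 and 2]{lattimore} combines it with the function $e^{-\theta_i}$ to control the logits in a diffusion model. The closest argument to ours is the convergence proof of Bengio, Metger and Baum \cite[Appendix A]{bengio}. There, finiteness of $\int_0^\infty Z^{-1}\,dt$, with $Z$ the softmax normalizer, bounds the logits from below, and conservation bounds them from above. Our proof uses this mechanism quantitatively. What we add is to compare every success rate with the second-best one and sum the resulting inequalities. This gives an explicit bound on $c$ that does not involve the number of patterns and is strong enough to yield both regimes.

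\section{Preliminaries}

\textbf{Reasoning Patterns.}
We work in the tabular model of \cite[Section 5.1]{chen}. A policy answers a question by choosing one of $K\ge2$ reasoning patterns. Pattern $i$ gives the correct answer with a probability $p_i$ that is fixed during training. We label the patterns so that
\[
1\ge p_1>p_2\ge\dots\ge p_K\ge0,\qquad \Delta:=p_1-p_2 .
\]
Patterns $1$ and $2$ are called $r^*$ and $r'$ in \cite{chen}. The base model chooses pattern $i$ with probability $a_i>0$. We measure each logit from its initial value, so that $\theta(0)=0$. The policy $\pi$ and its accuracy $A$ are then
\[
\pi_i=\frac{a_ie^{\theta_i}}{Z},\qquad Z=\sum_i a_ie^{\theta_i},\qquad A=\sum_i\pi_ip_i .
\]

\textbf{RLVR Training.}
Both RLVR theorems of \cite{chen} take the KL coefficient to be $\beta=0$. The objective is then $A$, and training is the gradient flow
\begin{equation}\label{eq:flow}
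\dot\theta_i=\frac{\partial A}{\partial\theta_i}=\pi_i\,(p_i-A).
\end{equation}
The vector field is smooth and bounded, so the solution exists for all $t\ge0$. We write $g(t)=p_1-A(t)>0$ for the accuracy gap.

\section{Theoretical Characterization of RLVR Training Dynamics}

We first state the inequality behind both regimes and then its consequences. The proofs are in Appendix~\ref{app:proofs}.

\subsection{A Convergence Bound for Every Base Model}

The weakness of the base model is measured by
\[
\kappa:=\frac{\max\{p_2-A(0),\,0\}}{a_1\Delta}.
\]

\begin{theorem}[Convergence from Any Initialization]\label{th:main}
Along the flow \eqref{eq:flow}, for all $t\ge0$,
\begin{equation}\label{eq:main}
\pi_1(t)\ge a_1e^{-\kappa}
\qquad\text{and}\qquad
\frac1{g(t)}\ge\frac1{g(0)}+a_1^2e^{-2\kappa}\,t .
\end{equation}
\end{theorem}

Competing patterns can thus reduce the probability of the best pattern by a factor of at most $e^{\kappa}$, however many of them there are.

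\subsection{The Two Regimes}

Regime 1 has $\kappa=0$.

\begin{theorem}[Regime 1; Theorem 5.3 of \cite{chen}]\label{th:one}
Suppose that $A(0)>p_2$. For every $\epsilon>0$, we have $1-\pi_1(t)<\epsilon$ whenever $t>T_1:=1/(a_1^2\Delta\epsilon)$.
\end{theorem}

The coefficient of $1/\epsilon$ is the same as in the proof in \cite{chen}. For a weaker base model, the entanglement stage ends when $g$ falls below $\Delta$, and \eqref{eq:main} bounds the time this takes.

\begin{theorem}[Regime 2; Theorem 5.4 of \cite{chen}, strengthened]\label{th:two}
Suppose that $A(0)<p_2$. Then $A(t)>p_i$ for all $i\ne1$ whenever
\[
t\ge T_*:=\frac{\kappa e^{2\kappa}}{a_1\Delta}.
\]
Moreover, there are constants $C_1,C_2$, depending only on the success rates, such that
\begin{equation}\label{eq:T0}
T_*\le T_0:=\frac{(C_1\gamma)^{2C_2\gamma}-1}{2-2a_2},
\qquad\text{where}\quad
\gamma:=\sum_{i\ne2}\frac{a_i}{a_1}=\frac{1-a_2}{a_1}.
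\end{equation}
\end{theorem}

The statement in \cite{chen} gives this conclusion for $t\ge T_0$, under the additional hypothesis that $A(0)>p_i$ for all $i\ge3$. Its authors expected that a more involved analysis would remove this hypothesis. Their statement leaves $C_1$ and $C_2$ unspecified, while their proof takes $C_1=p_2/\Delta$ and $C_2=1/\Delta$. Appendix~\ref{app:constants} checks that \eqref{eq:T0} holds for those values too.

\subsection{A Fixed Number of Patterns}

The bounds above do not depend on $K$. The same computation gives a polynomial bound when $K$ is fixed. This refinement is not needed for the preceding theorems.

\begin{proposition}\label{pr:poly}
Suppose that $A(0)<p_2$, which forces $K\ge3$. Then $A(t)>p_2$ whenever
\[
t\ge\frac{g(0)}{a_1\Delta^2}\Bigl(1+\frac{1+\kappa}{K-2}\Bigr)^{K-2}.
\]
\end{proposition}

For fixed $K$ and fixed success rates, this time is $O(a_1^{-(K-1)})$. The exponent agrees with the lower bound that Wang et al.\ \cite{wang} prove for the discrete-time algorithm.

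\section{Case Studies}

We evaluate the bounds on two examples.
\begin{itemize}[leftmargin=*]
\item Let $p=(0.9,0.6,0.1)$ and $a=(0.05,0.7,0.25)$. This base model lies in Regime 2 and has $\gamma=6$, the value used in the case study of \cite{chen}. With the constants from that paper, $T_0=(12^{40}-1)/0.6\approx2.4\times10^{43}$. Here $\kappa=22/3$, so $T_*\approx1.1\times10^9$. Proposition~\ref{pr:poly} shows that the entanglement stage is over by $t=851$.
\item Let $p=(0.9,0.6,0.5,0.1)$ and $a=(0.2,0.2,0.2,0.4)$. Three patterns beat $A(0)=0.44$, so neither regime of \cite{chen} applies. Here $\kappa=8/3$, and Proposition~\ref{pr:poly} shows that Regime 1 is reached by $t=206$.
\end{itemize}

\section{Conclusions and Limitations}

Both regimes of RLVR follow from the fact that no suboptimal logit ever rises by more than $\kappa$. As in \cite{chen}, the analysis assumes exact gradients, continuous time, a tabular policy, fixed success rates and no KL penalty. That paper also contains a separate theorem on training with internal feedback (RLIF), which plays no part in the RLVR result. Appendix~\ref{app:rlif} proves one of its two assertions and explains why the other does not hold as stated.

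\appendix

\section{Deferred Proofs}\label{app:proofs}

Appendices~\ref{app:dyn}--\ref{app:regimes} prove Theorems~\ref{th:main}--\ref{th:two} directly from \eqref{eq:flow}. The last two subsections contain the refinements.

\subsection{Dynamics of the Logits}\label{app:dyn}

The right-hand sides of \eqref{eq:flow} sum to zero, the first of them is $\pi_1g>0$, and together they form the gradient of $A$. Hence
\begin{equation}\label{eq:facts}
\sum_i\theta_i=0,\qquad \theta_1\ge0,\qquad \dot A=\sum_i\dot\theta_i^{\,2}\ge\pi_1^2g^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{th:main}}

We show that $\theta_j\le\kappa$ at all times for every $j\ne1$, and then read off both inequalities.

\begin{proof}
Fix $j\neq1$. The accuracy increases, and once $A\ge p_2$ the logit $\theta_j$ cannot increase. Since $\theta_j(0)=0\le\kappa$, it suffices to bound $\theta_j(t)$ when $A\le p_2$ on $[0,t]$. Put $s=\int_0^t Z(u)^{-1}du$. By \eqref{eq:flow}, $\frac{d}{dt}e^{-\theta_i}=a_i(A-p_i)/Z$, so
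\begin{equation}\label{eq:key}
e^{-\theta_i(t)}-1\le a_i(p_2-p_i)\,s\qquad\text{for every }i .
\end{equation}
The left side exceeds $-1$, so the case $i=1$ gives $s<1/(a_1\Delta)$. Now use $\sum_i\theta_i=0$ and $x\le e^x-1$:
\[
\theta_j=-\sum_{i\ne j}\theta_i
\le\sum_{i\ne j}\bigl(e^{-\theta_i}-1\bigr)
\le s\sum_{i}a_i(p_2-p_i)
=s\,\bigl(p_2-A(0)\bigr)\le\kappa .
\]
In the second inequality we applied \eqref{eq:key} and added the term $i=j$, which is nonnegative.

Since $\theta_1\ge0$ and $\kappa\ge0$, every logit is at most $\theta_1+\kappa$ at all times. Thus $Z\le e^{\theta_1+\kappa}$, which says that $\pi_1\ge a_1e^{-\kappa}$. Finally, \eqref{eq:facts} gives $\frac{d}{dt}(1/g)=\dot A/g^2\ge\pi_1^2\ge a_1^2e^{-2\kappa}$, and integration yields \eqref{eq:main}.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:one} and~\ref{th:two}}\label{app:regimes}

Both theorems follow by substitution in \eqref{eq:main}.

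\begin{proof}[Proof of Theorem~\ref{th:one}]
Here $\kappa=0$. For $t>T_1$ we get $\Delta(1-\pi_1(t))\le g(t)\le1/(a_1^2t)<\Delta\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Here $a_1\Delta\kappa=g(0)-\Delta>0$. For $t\ge T_*$ we get
\[
\frac1{g(t)}\ge\frac1{g(0)}+\frac{g(0)-\Delta}{\Delta^2}
>\frac1{g(0)}+\frac{g(0)-\Delta}{\Delta\,g(0)}=\frac1\Delta ,
\]
that is, $A(t)>p_2$. To compare $T_*$ with $T_0$, put $G=\gamma/\Delta$. We have $\kappa\le G$ because $p_2-A(0)\le p_2-a_2p_2\le1-a_2$. Since $2G^2\le e^{2G}-1$ and $\gamma\ge1$,
\[
(2-2a_2)\,T_*=2G\kappa e^{2\kappa}\le2G^2e^{2G}\le e^{4G}-1\le(e\gamma)^{4G}-1 .
\]
This is \eqref{eq:T0} with $C_1=e$ and $C_2=2/\Delta$.
\end{proof}

\subsection{The Constants of Chen, Li and Zou}\label{app:constants}

We check that \eqref{eq:T0} also holds with $C_1=p_2/\Delta$ and $C_2=1/\Delta$. This compares two numbers and does not involve the flow. When $A(0)<p_2$, the definition of $\kappa$ gives
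\begin{equation}\label{eq:kappa}
1+\kappa=\frac1{a_1\Delta}\sum_{i\ge3}a_i(p_2-p_i)\le C_1(\gamma-1).
\end{equation}
So $\kappa\le C_1\gamma-1$, and one of the positive numbers $C_1$ and $\gamma-1$ exceeds $1$. As $C_2\ge p_1/\Delta=C_1+1$,
\[
C_2\gamma\ge C_1(\gamma-1)+C_1+(\gamma-1)+1>\kappa+3 .
\]
For $z\ge0$ we have $1+2z\le(1+z)^2$ and $e^z\le(1+z)^{1+z}$. Therefore
\[
a_1\Delta T_*=\int_0^\kappa(1+2z)e^{2z}\,dz
\le\int_0^\kappa(1+z)^{2\kappa+4}\,dz
\le\int_0^{C_1\gamma-1}(1+z)^{2C_2\gamma-1}\,dz=a_1\Delta T_0 .
\]

\subsection{Proof of Proposition~\ref{pr:poly}}

We multiply the bounds on $e^{-\theta_i}$ in \eqref{eq:key} instead of adding them.

\begin{proof}
Suppose that $A(t)\le p_2$. By \eqref{eq:key}, $e^{-\theta_i}\le1$ for $i=1,2$. So for $j\ne1$,
\[
e^{\theta_j}=\prod_{i\ne j}e^{-\theta_i}
\le\prod_{i\ge3}\bigl(1+a_i(p_2-p_i)s\bigr)
\le\Bigl(1+\frac{1+\kappa}{K-2}\Bigr)^{K-2}=:M .
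\]
The last step uses the AM--GM inequality, $s<1/(a_1\Delta)$ and the equality in \eqref{eq:kappa}. The same bound holds at all earlier times, so on $[0,t]$
\[
\Delta Z\le gZ=\sum_{j\ne1}a_j(p_1-p_j)e^{\theta_j}\le Mg(0).
\]
Hence $t\Delta/(Mg(0))\le s<1/(a_1\Delta)$, which gives $t<Mg(0)/(a_1\Delta^2)$.
\end{proof}

\section{A Remark on RLIF}\label{app:rlif}

In the RLIF theorem of \cite[Section 5.4]{chen}, the base policy is uniform and the $p_i$ are independent and uniform on $[0,1]$, so they are no longer sorted. Pattern $i$ receives the reward $h(p_i)$, where $h(p)=-\frac12\log(p(1-p))$. As in the proof given there, we condition on the event that the mean of the $p_i$ exceeds $1/2$. The theorem asserts that, as $K\to\infty$:
\begin{enumerate}[label=(\roman*),nosep]
\item $\dot A(0)>0$ with probability tending to $1$;
\item the most rewarded pattern is the least accurate one with probability tending to $1/2$.
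\end{enumerate}
Put $X_i=p_i-\frac12$, $H_i=h(p_i)-\mathbb E\,h(p_i)$ and $S=\sum_iX_i$. The conditioning event is $\{S>0\}$, which has probability $1/2$.

Assertion (ii) holds. Since $h(p_i)$ increases with $|X_i|$, the event in question is almost surely that the $X_i$ of largest modulus is negative. Reversing the sign of this $X_i$ preserves the joint law and exchanges the event with its complement. It can change the sign of $S$ only if $|S|\le1$, and $\mathbb P(|S|\le1)\to0$.

In assertion (i), the limit is strictly less than $1$. Taking the inner product of the gradients of the accuracy and of the expected reward gives
\[
K^2\dot A(0)=\sum_iX_iH_i-\frac SK\sum_iH_i ,
\]
and the last term is bounded in probability. The variable $H_i$ is a nonconstant, square-integrable, even function of $X_i$. Hence $X_i$ and $X_iH_i$ are centered and linearly independent. By the central limit theorem, $K^{-1/2}\bigl(S,\,K^2\dot A(0)\bigr)$ converges in law to a nondegenerate centered Gaussian pair $(U,V)$. The conditional probability in (i) therefore tends to $\mathbb P(V>0\mid U>0)<1$.

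\end{document}
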